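# A RANDOMIZED $\tilde O(r_{\max}^{1/2+\varepsilon}|U|^{1/2})$-APPROXIMATION FOR STEINER NETWORKS WITH NODE-WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Node-Weighted Steiner Network (NWSN) problem asks for a subgraph of least node-weight that meets given edge-connectivity requirements between the terminals $U$ of an undirected graph. Nutov [*SIAM J. Comput.*, 39 (2010), pp. 3001–3022] obtained the ratio $O(r_{\max}\log|U|)$, where $r_{\max}$ is the largest requirement, and asked whether the dependence on $r_{\max}$ can be sublinear. For arbitrary requirements and every fixed $\varepsilon>0$, we give a randomized algorithm with ratio $r_{\max}^{1/2+\varepsilon}|U|^{1/2}\,\mathrm{polylog}\,n$, where $n$ is the size of the graph. This is a polynomial improvement when $|U|\le r_{\max}^{\alpha}$ for a constant $\alpha<1$ and $r_{\max}$ exceeds a suitable power of $\log n$. More generally, the ratio is $\Phi^{1/2+\varepsilon}\,\mathrm{polylog}\,n$, where $\Phi\le r_{\max}|U|$ is the largest total deficiency of disjoint cuts. We also show that, for every $\alpha<1$, a smaller exponent would give a polynomial improvement over the trivial ratio $O(\sqrt\ell)$ for Smallest $\ell$-Edge Subgraph.

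**Key words.** Steiner networks, node-weights, acyclic flows, spiders, approximation algorithms

**AMS subject classifications.** 68W25, 68W20, 05C40

## 1. Introduction.

### 1.1. Motivation, problem definition, and previous work.

When the cost of a network lies in its nodes, one purchase can serve many edge-disjoint paths. It can serve paths of different terminal pairs, and it can serve many paths of the same pair. An algorithm that raises the connectivity one unit at a time does not plan for the second kind of sharing. This paper exploits both kinds together.

Graphs may have parallel edges, and $\lambda_H(u,v)$ denotes the $uv$-edge-connectivity of $H$.

**Node-Weighted Steiner Network (NWSN).**
*Instance:* An undirected graph $G=(V,E)$, weights $w(v)\ge0$ on the nodes, terminals $U\subseteq V$, and an integer $r(u,v)\ge0$ for each unordered pair of terminals.
*Objective:* Minimize the node-weight of a subgraph $H$ that contains $U$ and has $\lambda_H(u,v)\ge r(u,v)$ for each pair.

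We assume that the instance is feasible and write $\mathsf{opt}$ for its optimum. Let $n=|V|+|E|$, and let $r_{\max}\le n$ be the largest requirement. The notation $\tilde O(\cdot)$ hides a fixed power of $\log n$, and $H(j)$ is the $j$th harmonic number.

With weights on the edges, Jain's algorithm [12] has ratio 2. With weights on the nodes and $r_{\max}=1$, Klein and Ravi [14] obtained ratio $O(\log|U|)$ by greedily buying spiders, and Guha and Khuller [8] lowered the constant. Nutov [15] extended spiders to uncrossable families and proved that NWSN admits ratio $6r_{\max}H(|U|)$. Later papers treated element-connectivity [16] and the prize-collecting version [2], and obtained ratio $O(r_{\max})$ in planar and proper minor-closed classes [3].

To our knowledge, $O(r_{\max}\log|U|)$ remains the best published ratio for NWSN. The first open problem of [15] asks for a ratio sublinear in $r_{\max}$. For the related capacitated problems, see [11]. A square-root ratio is known for Steiner $k$-Forest [10], in which the paths need not be disjoint.

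### 1.2. Our results.

Edges are free, so we identify a partial solution with a node set $S\supseteq U$. For $X\subseteq S$, let $d_S(X)$ be the number of edges of $G[S]$ with exactly one end in $X$. Let $r(X)$ be the largest requirement of a pair separated by $X$, or 0 if there is no such pair. The *deficiency* of $X$ is $r(X)-d_S(X)$, and $X$ is *deficient* if this number is positive. By Menger's theorem, $S$ is feasible exactly when it has no deficient subset.

Let $S_0$ consist of the terminals and the nodes of weight zero. We may assume that $S_0$ is infeasible. With respect to $S_0$, let $D_0$ be the largest deficiency of a set, and let $\Phi$ be the largest total deficiency of pairwise disjoint sets. Every deficient set contains a terminal, so
$$D_0\le r_{\max},\qquad D_0\le\Phi\le\sum_{u\in U}\max_v r(u,v)\le r_{\max}|U|.$$

**THEOREM 1.1.** *For every fixed $\varepsilon>0$, NWSN admits a randomized algorithm with expected polynomial running time and approximation ratio*
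$$\tilde O\big(D_0^{\varepsilon}\sqrt{\Phi}\,\big)\le\tilde O\big(r_{\max}^{1/2+\varepsilon}|U|^{1/2}\big).$$
*Ratio $\tilde O(\sqrt\Phi)$ can be achieved in expected time $n^{O(1+\log D_0)}$.*

If $|U|\le r_{\max}^\alpha$ with $\alpha<1$, the exponent of $r_{\max}$ drops from 1 to $(1+\alpha)/2+\varepsilon$. This does not follow by handling the pairs separately. Even a $\sqrt{r_{\max}}$-approximation for one pair would give only $|U|\sqrt{r_{\max}}$ that way, which is not sublinear once $|U|\ge\sqrt{r_{\max}}$.

The bound in terms of $\Phi$ can also be small when there are many terminals. If adding $f$ arbitrary new edges would make $G[S_0]$ feasible, then $\Phi\le2f$ (cf. Frank [6]), and the ratio is $\tilde O(f^{1/2+\varepsilon})$.

Theorem 1.1 does not improve on [15] when $r_{\max}$ is below the hidden logarithmic factors, or when $\Phi\ge r_{\max}^2$. The following problem indicates that its exponents are the right ones.

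**Smallest $\ell$-Edge Subgraph.**
*Instance:* A simple graph and an integer $\ell$.
*Objective:* Find a smallest node set that spans at least $\ell$ edges.

Taking any $\ell$ edges gives ratio $O(\sqrt\ell)$. Chlamtáč [4] gives evidence, from Sum-of-Squares gaps and the dense-versus-random conjecture, that the exponent $1/2$ cannot be lowered.

**THEOREM 1.2.** *Fix $0\le\alpha<1$ and $0<\varepsilon\le1/2$. Suppose that NWSN admits ratio $\tilde O(r_{\max}^{(1+\alpha)/2-\varepsilon})$ on instances with $|U|\le r_{\max}^{\alpha}+1$. Then Smallest $\ell$-Edge Subgraph admits a randomized algorithm with ratio $\tilde O(\ell^{1/2-\varepsilon'})$, where $\varepsilon'=\min\{\varepsilon/2,(1-\alpha)/8\}$.*

We derive Theorem 1.1 from a result about unrelated flow networks that share only their nodes.

**Node-Weighted Shared Flows (NWSF).**
*Instance:* A set $V$ with nonnegative weights, a set $S\subseteq V$ of bought nodes, a sink $z\notin V$, and digraphs $N_1,\dots,N_\nu$ on $V+z$ with sources $s_i\in S$ and integer targets $\ell_i$.
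*Objective:* Minimize $w(S'\setminus S)$ over the sets $S'\supseteq S$ such that each $N_i[S'+z]$ has $\ell_i$ arc-disjoint $s_iz$-paths.

We relax the constraints by a *drain vector* $m:S'\to\mathbb Z_{\ge0}$. The pair $(S',m)$ *meets the targets* if the required paths exist once $m(v)$ parallel arcs $vz$ are added to every $N_i$, for every $v\in S'$.

**THEOREM 1.3.** *Consider an NWSF instance of size $n^{O(1)}$ in which $S$ falls short of each target by at most an integer $D$, where $1\le D\le n$. Suppose that an upper bound $W>0$ on its optimum is given. For any integer $\beta\ge2$ and any $\delta\in(0,1]$, one can find in expected time $n^{O(1+\log_\beta D)}$ a pair $(S',m)$ that meets the targets and satisfies*
$$w(S'\setminus S)=\tilde O\big(\beta^2\sqrt{\nu D}/\delta\big)\cdot W,\qquad m(S')\le\delta\nu D.$$

The algorithm of Theorem 1.3 buys spiders greedily, as in [14, 15], but each leg carries many units of flow. Such legs come from a decomposition of acyclic flows into nested series and parallel compositions. To pass from NWSF to NWSN, we show that certain families of cuts of nearly maximum deficiency can each be encoded by one flow network, although they involve many pairs with different requirements.

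Several ingredients come from earlier work. We use a theorem of Sakashita, Makino, Nagamochi, and Fujishige [17] on transversals of deficient sets. The count in Lemma 2.4 is a form of the known bound on the number of arcs in an acyclic flow [7, 13]. Recursion of bounded depth follows the practice for directed Steiner trees [1], and the moment estimate in Lemma 2.2 resembles the one in [9]. Truncating flow paths to obtain spiders appears in [5].

Section 2 develops the decomposition. Sections 3, 4, and 5 prove Theorems 1.3, 1.1, and 1.2, in that order.

## 2. Decomposition of acyclic flows.

### 2.1. Links and chains.

In this section, $N$ is a digraph of size $n^{O(1)}$ with arc set $A$ and nonnegative node-weights $w$. Fix integers $\beta\ge2$ and $h\ge0$ with $t=\beta^h\le n$. In particular, $h=O(\log n)$.

A $j$-chain is a fractional plan for sending $\beta^j$ units of flow. It consists of links in series, and each link consists of $\beta$ thinner chains in parallel. A node at which two links meet is paid for once, however thick the links are.

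**DEFINITION 2.1.** *Links and chains from a node $x$ to a node $y\ne x$ are pairs $(g,c)$, with a* load *$g\in\mathbb R_{\ge0}^A$ and a* cost *$c\ge0$.*

- *A* 0-link *is a convex combination of pairs $(\chi_e,0)$, where $e$ is an arc from $x$ to $y$ and $\chi_e$ is its unit vector.*
- *Let $x=v_0,\dots,v_l=y$ be distinct nodes, and let $(g_i,c_i)$ be a $j$-link from $v_{i-1}$ to $v_i$. The* concatenation *of these links is $\big(\sum_i g_i,\ \sum_i c_i+\sum_{0<i<l}w(v_i)\big)$. A* $j$-chain *is a convex combination of such concatenations.*
- *A* $(j+1)$-link *is a pair $\beta\cdot(g,c)$, where $(g,c)$ is a $j$-chain from $x$ to $y$ and $\beta g(e)\le1$ for all $e\in A$.*

**LEMMA 2.1.** *A cheapest $h$-chain from $x$ to $y$, if one exists, can be computed together with its recursive description in time $n^{O(h+1)}$.*

*Proof.* Define a linear system $\mathrm{LP}_j(x,y;\alpha,g,c)$ recursively. It has nonnegative variables $\alpha_{ab}$, $g_{ab}\in\mathbb R^A$, and $c_{ab}$ for each ordered pair of distinct nodes. The numbers $\alpha_{ab}$ must form an $xy$-flow of value $\alpha$ in the complete digraph, and
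$$g=\sum_{ab}g_{ab},\qquad c=\sum_{ab}c_{ab}+\sum_{ab:\,b\ne y}\alpha_{ab}w(b).$$
If $j=0$, we require that $c_{ab}=0$, and that $g_{ab}$ be supported on the arcs from $a$ to $b$ and have total $\alpha_{ab}$. If $j>0$, we require $g_{ab}(e)\le\alpha_{ab}$ for all $e$, and impose a fresh copy of $\mathrm{LP}_{j-1}(a,b;\beta\alpha_{ab},g_{ab},c_{ab})$.

The $j$-links between two given nodes form a convex set. By induction, every $j$-chain therefore gives a solution with $\alpha=1$. Conversely, given a solution with $\alpha=1$, decompose the flow into simple paths and cycles, drop the cycles, and apply induction to the pairs with $\alpha_{ab}>0$. This gives a $j$-chain with load at most $g$ and cost at most $c$. It remains to minimize $c$ subject to $\mathrm{LP}_h(x,y;1,g,c)$, which has size $n^{O(h+1)}$. ∎

**LEMMA 2.2.** *There is $\gamma=O(\log^2n)$, $\gamma\ge1$, with the following property. Given an $h$-chain from $x$ to $y$ of cost $c$, described as in Lemma 2.1, one can find in expected time $n^{O(h+1)}$ a node set $Z$ such that $w(Z)\le2c$ and $N[Z\cup\{x,y\}]$ has at least $t/\gamma$ arc-disjoint $xy$-paths.*

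*Proof.* We sample a node set $Z$ and a capacity vector $\hat g$ recursively.

- For a 0-link, choose an arc $e$ according to the convex combination and return $\chi_e$.
- For a chain, choose a concatenation according to the convex combination and put its inner nodes $v_i$ into $Z$. Sample each of its links and return the coordinatewise *maximum* of the results.
- For a $(j+1)$-link, sample its underlying chain $\beta$ times independently and return the *sum* of the results.

By induction, $\mathbb E\,w(Z)\le c$, and $\hat g$ is supported on $N[Z\cup\{x,y\}]$. For a $j$-link or a $j$-chain, every cut from its first node to its last has $\hat g$-capacity at least $\beta^j$. The maximum suffices for chains because such a cut separates some $v_{i-1}$ from $v_i$.

Let $\psi(s)=\exp(s/(h+2))-1$. We claim that a $j$-link or $j$-chain with load $g$ satisfies
$$\mathbb E\,\psi(\hat g(e))\le\frac{g(e)}{h+1-j}\qquad\text{for all }e\in A.\tag{1}$$
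We use the inequality $\exp(1/(i+1))-1\le1/i$ for $i\ge1$, which immediately gives (1) for 0-links. The bound passes from $j$-links to $j$-chains because $\psi(\max_i s_i)\le\sum_i\psi(s_i)$. For a $(j+1)$-link with $j<h$, independence, convexity, and $g(e)\le1$ give
$$\mathbb E\,\psi(\hat g(e))\le\Big(1+\frac{g(e)}{\beta(h+1-j)}\Big)^{\beta}-1\le g(e)\Big(\exp\frac1{h+1-j}-1\Big)\le\frac{g(e)}{h-j}.$$

Every link has load at most 1, so the given chain has load at most $|V(N)|$. Put $\gamma=(h+2)\ln(1+4|V(N)||A|)$. By (1), Markov's inequality, and a union bound, $\hat g\le\gamma$ holds on all arcs with probability at least $3/4$. In that event, every $xy$-cut of $N[Z\cup\{x,y\}]$ has at least $t/\gamma$ arcs. Also, $w(Z)\le2c$ with probability at least $1/2$. We repeat the sampling until both events occur. ∎

The next theorem supplies cheap chains. We write $\operatorname{int}P$ for the set of inner nodes of a path $P$.

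**THEOREM 2.3 (the chain decomposition theorem).** *Let $\mathcal P$ be a set of at most $K$ nontrivial arc-disjoint paths that start at a node $s$ and have an acyclic union. Suppose that every node is the last node either of none of these paths or of at least $t$ of them. Then for any node set $Y$ there are $h$-chains, one from $s$ to the last node of each $P\in\mathcal P$, whose costs $c_P$ satisfy*
$$\frac1t\sum_{P\in\mathcal P}c_P\le\tilde O(\beta)\Big(\sqrt K+\frac Kt\Big)w(Y)+\sum_{P\in\mathcal P}w(\operatorname{int}P\setminus Y).$$

### 2.2. Thick segmentations.

Put $w'(X)=w(X\cap Y)$ and $J=\lceil\log_2|V(N)|\rceil$. We choose node sets
$$\emptyset=R_0\subseteq R_1\subseteq\dots\subseteq R_J=V(N),\qquad |R_j|=O(2^j\log n),$$
such that $R_j$ meets every subpath of a member of $\mathcal P$ whose $w'$-weight exceeds $w(Y)/2^j$. Single nodes count as subpaths. Such sets exist. The condition is vacuous if $w(Y)=0$. Otherwise there are only $n^{O(1)}$ subpaths, so $O(2^j\log n)$ nodes drawn with probabilities proportional to $w'$ meet all the relevant ones with positive probability. For $0<j<J$, add these nodes to $R_{j-1}$.

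Cutting the paths at their inner nodes in $R_j$ produces the *segments of level $j$*. A segment $Q$ of level $j$ has $w'(\operatorname{int}Q)\le w(Y)/2^j$. If $j<J$, then $Q$ splits into one or more segments of level $j+1$, its *children*. Segments of different levels are regarded as different objects even if they coincide as paths. The *type* of a segment consists of its level, its first node, and its last node.

**LEMMA 2.4.** *The number $y_j$ of types of level $j$ is at most $(|R_j|+1)(2\sqrt K+K/t)$.*

*Proof.* Let $l=|R_j+s|$, and number the nodes of $R_j+s$ from 1 to $l$ in a topological order of the union of the paths. Every segment of level $j$ starts in $R_j+s$. If it does not end in $R_j$, it ends at the last node of a path, and there are at most $K/t$ such nodes. This accounts for at most $lK/t$ types.

For any other segment, call the difference between the numbers of its ends its span. At most $l\sqrt K$ types have span at most $\sqrt K$. The spans along one path add up to less than $l$, so at most $K\cdot l/\sqrt K$ segments have a larger span. ∎

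A *segmentation* is a set of segments, possibly of different levels, that partitions the arcs of the paths. It is *$\tau$-thick* if every type occurs in it either not at all or at least $\tau$ times. A *refinement* is obtained by repeatedly replacing segments by their children.

**LEMMA 2.5.** *For an integer $\tau\ge1$, every $\tau$-thick segmentation has a $\tau$-thick refinement $\Pi$ with*
$$\sum_{Q\in\Pi}w'(\operatorname{int}Q)\le\tau\cdot O(\log^2n)\Big(\sqrt K+\frac Kt\Big)w(Y).$$

*Proof.* We process the levels $j=0,\dots,J-1$, and maintain a $\tau$-thick current segmentation. At stage $j$ we *keep* some of its segments of level $j$ and replace its other segments of level $j$ by their children. Initially nothing is kept. While the resulting tentative segmentation contains some type between 1 and $\tau-1$ times, we repair that type. Its level is $j$ or $j+1$.

- If its level is $j$, keep further segments of that type until $\tau$ are kept. This is possible because the current segmentation is $\tau$-thick.
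- If its level is $j+1$, the type is absent from the current segmentation, since otherwise it would occur at least $\tau$ times. All its occurrences are thus new children. Keep their parents, so that the type disappears.

The kept set only grows, so a repaired type needs no further repair in this stage. Each repair keeps fewer than $\tau$ additional segments. Hence the stage ends with a $\tau$-thick segmentation and with at most $\tau(y_j+y_{j+1})$ kept segments.

The final segments of level $j<J$ are those kept at stage $j$, and segments of level $J$ have no inner nodes. The sum is therefore at most $\tau\sum_{j<J}(y_j+y_{j+1})w(Y)/2^j$. Now apply Lemma 2.4. ∎

### 2.3. Proof of Theorem 2.3.

Let $\Pi_{h+1}$ consist of the whole paths, viewed as segments of level 0. It is $\beta^h$-thick by hypothesis. For $i=h,\dots,1$, obtain $\Pi_i$ from $\Pi_{i+1}$ by Lemma 2.5 with $\tau=\beta^i$. Let $\Pi_0$ consist of the single arcs.

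We assign an $i$-link $\mathrm{lk}_i(Q)$ to each $Q\in\Pi_i$ and an $i$-chain $\mathrm{ch}_i(Q)$ to each $Q\in\Pi_{i+1}$, in both cases from the first node of $Q$ to its last.

- For an arc $e$, let $\mathrm{lk}_0(e)=(\chi_e,0)$.
- Let $\mathrm{ch}_i(Q)$ be the concatenation of the links of the members of $\Pi_i$ that make up $Q$.
- For $i\ge1$, let $\mathrm{lk}_i(Q)$ be $\beta$ times the average of $\mathrm{ch}_{i-1}(Q')$ over all $Q'\in\Pi_i$ of the same type as $Q$.

We must verify the load constraint in the last item. Let $\omega_i$ be the sum, over $P\in\mathcal P$, of the weight of the nodes at which $P$ is cut by $\Pi_i$ but not by $\Pi_{i+1}$. Averaging within types preserves sums, so
$$\sum_{Q\in\Pi_{i+1}}\mathrm{ch}_i(Q)=\sum_{Q\in\Pi_i}\mathrm{lk}_i(Q)+(0,\omega_i),\qquad\sum_{Q\in\Pi_i}\mathrm{lk}_i(Q)=\beta\sum_{Q\in\Pi_i}\mathrm{ch}_{i-1}(Q).\tag{2}$$
The paths are arc-disjoint, so by (2) the total load of the pairs $\mathrm{lk}_i(Q)$ is at most $\beta^i$ on every arc. Since $\Pi_i$ is $\beta^i$-thick, each of these pairs occurs at least $\beta^i$ times in the total. Each therefore has load at most 1, as required.

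Let $c_P$ be the cost of $\mathrm{ch}_h(P)$. By (2),
$$\frac1t\sum_Pc_P=\sum_{i=0}^h\beta^{-i}\omega_i.$$
Each incidence of a path with one of its inner nodes is counted in exactly one $\omega_i$. The nodes outside $Y$ thus contribute at most $\sum_Pw(\operatorname{int}P\setminus Y)$. The nodes of $Y$ contribute at most $Kw(Y)/t$ to the term $i=h$. To a term $i<h$ they contribute at most
$$\beta^{-i}\sum_{Q\in\Pi_{i+1}}w'(\operatorname{int}Q)\le\beta\cdot O(\log^2n)\Big(\sqrt K+\frac Kt\Big)w(Y).$$
There are $O(\log n)$ terms, and the theorem follows. ∎

## 3. Shared flows (proof of Theorem 1.3).

Let $\rho=\lceil\sqrt{\nu D}\,\rceil$, and let $t=\beta^h$ be the largest power of $\beta$ not exceeding $\max\{1,\sqrt{D/\nu}\}$. Then
$$\sqrt D\le\rho,\qquad D/t\le\beta\rho,\qquad\nu(t-1)\le\rho.\tag{3}$$
Let $B\ge1$ be a parameter to be fixed later. We charge
$$\mu=\frac{\beta^2B^2\rho W}{\nu D}$$
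for each unit of drain.

The algorithm maintains a pair $(S,m)$, starting with $m=0$. The nodes of the current set $S+z$ are given weight zero. For each $i$, add the drain arcs to $N_i$ and take an integral maximum $s_iz$-flow within $S+z$. Let $K_i\ge0$ be the amount by which it falls short of $\ell_i$. The *residual network* $N_i'$, on all of $V+z$, is obtained by reversing the arcs that carry flow. Call $i$ *active* if $K_i\ge2t-1$, and let $K$ be the sum of $K_i$ over the active indices.

A *spider* consists of a *center* $a\in V+z$ and a nonempty set $I$ of active indices with $s_i\ne a$. Its *leg* for $i\in I$ is a cheapest $h$-chain from $s_i$ to $a$ in $N_i'$. Its *price* is the total cost of its legs, plus $w(a)+\mu t$ if $a\ne z$.

**LEMMA 3.1.** *If $K>0$, some spider has price at most $2t|I|\Gamma/K$, where $\Gamma=\tilde O(\beta^2B\rho W)$. The hidden factor does not depend on $B$.*

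*Proof.* Let $S^*$ be the union of the current $S$ and an optimal solution, so $w(S^*)\le W$. For each active $i$, the network $N_i'[S^*+z]$ has $K_i\le D$ arc-disjoint $s_iz$-paths. Choose them with as few arcs as possible. Their union is then acyclic.

We truncate these paths at random. Put $\xi=\nu D/(BW)$. For the nodes $v\in S^*$, draw independent numbers $m^*(v)\in\{0,\dots,D\}$ with
$$\Pr[m^*(v)\ge f]=\min\{1,\xi w(v)/f\}\qquad(f=1,\dots,D).$$
Thus $\mathbb E\,m^*(S^*)\le\xi WH(D)=\nu DH(D)/B$.

For each active $i$, scan $S^*-s_i$ in a topological order of the paths of $i$. When $v$ is scanned, let $f$ be the number of these paths that still enter $v$.

- If $f<t$, call $v$ *light*.
- If $t\le f\le m^*(v)$, truncate all $f$ paths at $v$.
- Otherwise call $v$ *heavy*.

Let $Y_i$ be the set of heavy nodes. The number $f$ depends only on the draws at earlier nodes. Condition on those draws, and suppose that $f\ge t$. If $\xi w(v)\ge f$, then $v$ is never heavy. If $\xi w(v)<f$, the expected number of paths truncated at $v$ is $\xi w(v)$. In both cases, the expected contribution of $v$ to $w(Y_i)$ is at most $1/\xi$ times the expected number of paths truncated at $v$. A path is truncated at most once, so
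$$\mathbb E\,w(Y_i)\le D/\xi=BW/\nu.$$

If fewer than $t$ paths of $i$ still reach $z$, discard them. Since $i$ is active, at least $K_i/2$ paths remain. Apply Theorem 2.3 to them with $Y=Y_i$. Their inner nodes outside $Y_i$ are light, so the resulting chains have total cost at most
$$t\Big[\tilde O(\beta)\big(\sqrt D+D/t\big)w(Y_i)+(t-1)W\Big].$$

At most $m^*(a)$ paths of any one index end at a node $a\ne z$. The paths ending at $a$ can therefore be distributed among at most $m^*(a)\le D$ spiders with center $a$. Each path ending at $z$ gives a spider with one leg. Together these spiders have at least $K/2$ legs. By (3), their expected total price divided by $t$ is at most
$$\frac{DW}t+\frac{\mu\nu DH(D)}B+\tilde O(\beta^2\rho)BW+\nu(t-1)W=\tilde O(\beta^2B\rho W).$$
Call this bound $\Gamma$. Fix an outcome with total price at most $t\Gamma$, and take its spider of least price per leg. ∎

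While $K>0$, the algorithm finds a spider of least price per leg. To do so, it tries every center, computes the legs by Lemma 2.1, sorts them by cost, and examines every prefix. It rounds each leg of the chosen spider by Lemma 2.2 and buys the resulting nodes. If the center $a$ is not $z$, it also buys $a$ and increases $m(a)$ by $t$.

The weight bought is at most twice the price, and the drain added is at most the price divided by $\mu$. For $i\in I$, the bought part of $N_i'$ now has at least $t/\gamma$ arc-disjoint $s_ia$-paths. If $a\ne z$, there are also $t$ new arcs $az$. Every $s_iz$-cut of this residual network thus has at least $t/\gamma$ arcs. As $K_i\ge t$, the number $K_i$ drops by at least $t/\gamma$.

Hence $K$ drops to an integer $K'\le K-|I|t/\gamma$. By Lemma 3.1, the price is at most $2\gamma\Gamma(K-K')/K$. There are at most $\nu D$ iterations, so the networks keep size $n^{O(1)}$, and the sum of all prices is at most
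$$2\gamma\Gamma H(\nu D)=\tilde O(\beta^2B\rho W).$$
The total drain is at most this sum divided by $\mu$, which is $\tilde O(\nu D/B)$. A suitable $B=\tilde O(1/\delta)$ makes it at most $\delta\nu D$.

When $K=0$, every $K_i$ is at most $2t-2$. We finish by repeatedly buying a path of least node-weight from $s_i$ to $z$ in the current residual network of an index with $K_i>0$. Each such path has weight at most $W$, and by (3) at most $2\rho$ paths are needed. This proves Theorem 1.3.

*Remark.* The algorithm uses $W$ only to set $\mu$. On a feasible instance it meets the targets within the stated time for any $W>0$. Only the bounds on the weight and the drain need $W$ to be at least the optimum.

## 4. Algorithm for NWSN (proof of Theorem 1.1).

We use three standard facts. First, for any nonnegative vector $m$, the function $d(X)=d_S(X)+m(X)$ satisfies
$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\qquad d(X)+d(Y)\ge d(X\setminus Y)+d(Y\setminus X).\tag{4}$$
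Second, the set function defined by pairwise requirements is weakly supermodular [6, 12]:
$$r(X)+r(Y)\le\max\{r(X\cap Y)+r(X\cup Y),\ r(X\setminus Y)+r(Y\setminus X)\}.\tag{5}$$
Third, a pair separated by $X\cap Y$ or by $X\cup Y$ is separated by $X$ or by $Y$, so
$$r(X\cap Y),\ r(X\cup Y)\le\max\{r(X),r(Y)\}.\tag{6}$$

Note also that if $U\subseteq S\subseteq S'$ and $X\subseteq S'$, then
$$r(X)=r(X\cap S),\qquad d_{S'}(X)\ge d_S(X\cap S).\tag{7}$$
Thus buying nodes increases neither the largest deficiency nor the largest total deficiency of disjoint sets.

The algorithm works with lowered requirements. In sections 4.1 and 4.2, $r$ denotes any integer pairwise requirements that are at most the input ones, and we make the following assumption.

*Assumption 1.* The set $S\supseteq U$, the set $T\subseteq S$, and the integer $1\le D\le n$ satisfy three conditions. Every deficiency is at most $D$. Distinct positive values of $r$ differ by more than $D/8$. Every deficient subset of $S$ meets $T$.

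### 4.1. Critical sets.

Fix a drain vector $m$ on $S$, and put $d=d_S+m$ and $p=r-d$. For $u\in T$, a *$u$-set* is a set $X\subseteq S$ with $X\cap T=\{u\}$. Let $\theta\le D$ be the maximum of $p$ over all $u$-sets and all $u\in T$, and suppose that $\theta>0$. The *slack* of a $u$-set is $\sigma(X)=\theta-p(X)\ge0$. The set is *critical* if $\sigma(X)<\theta/2000$.

For the rest of this subsection, fix a node $u$ that has a critical set, and consider only $u$-sets. A *ring* is a family closed under union and intersection. Let $\mathcal R_u$ be the ring generated by the critical sets. We will show that $r$ is modular on $\mathcal R_u$. Uncrossing accumulates slack, so it applies directly only to short expressions. Say that a set has *length at most $j$* if it can be written, using unions and intersections, with at most $j$ occurrences of critical sets.

**LEMMA 4.1.** *If $X$ and $Y$ have length at most 80, then $p(X)>0$ and, as multisets,*
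$$\{r(X\cap Y),\,r(X\cup Y)\}=\{r(X),\,r(Y)\}.\tag{8}$$

*Proof.* First consider any $u$-sets with $\sigma(X)+\sigma(Y)<2\theta$, that is, with $p(X)+p(Y)>0$. The sets $X\setminus Y$ and $Y\setminus X$ avoid $T$, so $p$ is nonpositive on both. By (4), this implies $r(X)+r(Y)>r(X\setminus Y)+r(Y\setminus X)$. Hence (5) gives
$$e:=r(X\cap Y)+r(X\cup Y)-r(X)-r(Y)\ge0.$$
Using (4) again,
$$\sigma(X\cap Y)+\sigma(X\cup Y)+e\le\sigma(X)+\sigma(Y).$$
By induction, a set of length at most $j\le160$ has slack less than $j\theta/2000$. For $X,Y$ as in the lemma, all four sets in (8) therefore have positive $p$ and positive $r$, and $e<D/8$.

Assume that $r(X)\ge r(Y)$. Then one of $X\cap Y$ and $X\cup Y$ has value $r(X)$. If $r(X)=r(Y)$, this follows from (6) and $e\ge0$. Otherwise $Y$ does not separate the pair that defines $r(X)$, so $X\cap Y$ or $X\cup Y$ does, and (6) applies. The other of the two sets has value $r(Y)+e$. Assumption 1 forces $e=0$. ∎

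**LEMMA 4.2.** *Let $\mathcal A$ be a family of sets of length at most 3, all with the same value $\ell$ of $r$. Then $r=\ell$ on the whole ring generated by $\mathcal A$.*

*Proof.* By (6), $r\le\ell$ on this ring. Let $Q$ be the set of ends of those pairs of requirement $\ell$ that some member of $\mathcal A$ separates. It suffices to show that the sets $X\cap Q$, for $X\in\mathcal A$, are nested. Every member of the ring then agrees on $Q$ with some member of $\mathcal A$, and so separates a pair of requirement $\ell$.

Suppose that $X,Y\in\mathcal A$ and $a,b\in Q$ satisfy $a\in X\setminus Y$ and $b\in Y\setminus X$. Choose $Z_a\in\mathcal A$ that separates a pair $\{a,a'\}$ of requirement $\ell$, and choose $Z_b$ and $b'$ likewise. For $v\in\{a,b\}$, let $I_v$ be the intersection of those sets among $X,Y,Z_a,Z_b$ that contain $v$, and let $O_v$ be the union of the others. Then $I_a\subseteq X\subseteq O_b$ and $I_b\subseteq Y\subseteq O_a$. Put
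$$X'=I_a\cup(O_a\cap O_b),\qquad Y'=I_b\cup(O_a\cap O_b).$$
Each uses at most seven occurrences of members of $\mathcal A$, so it has length at most 21. By Lemma 4.1, $d(X')<r(X')\le\ell$, and similarly $d(Y')<\ell$.

On the other hand, $X'\setminus Y'=I_a\setminus O_a$. This set contains $a$, does not contain $a'$, and avoids $T$. Hence $d(X'\setminus Y')\ge\ell$, and similarly $d(Y'\setminus X')\ge\ell$. This contradicts (4). ∎

**LEMMA 4.3.** *Equation (8) holds for all $X,Y\in\mathcal R_u$. In particular, $r$ is modular on $\mathcal R_u$.*

*Proof.* We first describe $r$ on a ring $\mathcal L$ generated by at most five critical sets. Each member of $\mathcal L$ is a union of intersections of generators, so it has length at most $5\cdot2^4=80$. Thus (8) holds on $\mathcal L$.

Represent $\mathcal L$ as the lattice of ideals of a poset. Since $r$ is modular on $\mathcal L$, it equals a constant plus a sum of coefficients over the elements of the ideal. No two incomparable elements $a,b$ both have nonzero coefficients. Otherwise, let $I$ be the ideal of the elements strictly below $a$ or strictly below $b$. Then $I+a$ and $I+b$ violate (8). So the elements with nonzero coefficients are linearly ordered. Let $\pi(X)$ be the number of them in $X$. This function has three properties:

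- It maps intersections to minima and unions to maxima.
- It determines $r$, and consecutive values of $\pi$ give different values of $r$.
- Every integer between 0 and its maximum is attained, and by the first property is attained by a generator.

Next we order the critical sets. Write $X\prec Y$ if some critical set $Z$, called a witness, has $r((X\cup Z)\cap Y)\ne r(Y)$. Consider a ring $\mathcal L$ as above with $X$ and $Y$ among its generators.

- (a) If a witness is also a generator, then $\pi(X)<\pi(Y)$. Otherwise $\pi((X\cup Z)\cap Y)$ would equal $\pi(Y)$.
- (b) If $\pi(X)<\pi(Y)$, then $X\prec Y$. A generator $Z$ with $\pi(Z)=\pi(Y)-1$ is a witness.

Applying (a) and (b) to three sets and two witnesses shows that $\prec$ is transitive. It is clearly irreflexive, so it extends to a linear order $\le$ on the critical sets. If $Y'\le X\le Y$, then (b) gives $\pi(Y')\le\pi(X)\le\pi(Y)$ in the ring generated by these three sets. Therefore
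$$r\big(Y\cap(X\cup Y')\big)=r\big(Y'\cup(X\cap Y)\big)=r(X).\tag{9}$$

Now take any expression for a set $P\in\mathcal R_u$. Evaluate it in the linear order, reading $\cap$ as minimum and $\cup$ as maximum, and let $X$ be the resulting critical set. We claim that $r(P)=r(X)$. Put
$$X^-=\bigcap_{Y\ge X}Y,\qquad X^+=\bigcup_{Y'\le X}Y'.$$
By induction on expressions, one that evaluates to at least $X$ describes a superset of $X^-$, and one that evaluates to at most $X$ describes a subset of $X^+$. Thus $X^-\subseteq P\subseteq X^+$.

The map $F\mapsto(F\cap X^+)\cup X^-$ preserves unions and intersections, and it fixes $P$. It sends critical sets $Y\ge X$ and $Y'\le X$, respectively, to
$$\bigcup_{Y'\le X}\big(Y\cap(X\cup Y')\big)\qquad\text{and}\qquad\bigcap_{Y\ge X}\big(Y'\cup(X\cap Y)\big).$$
So $P$ lies in the ring generated by the sets in (9), and Lemma 4.2 proves the claim.

Finally, if expressions for $P$ and $P'$ evaluate to $X$ and $X'$, then their intersection and union evaluate to $\min\{X,X'\}$ and $\max\{X,X'\}$. This gives (8). ∎

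### 4.2. Covering the sets that meet $T$ once.

**LEMMA 4.4.** *Under Assumption 1, given $W\ge\mathsf{opt}$, an integer $\beta\ge2$, and $\delta\in(0,1]$, one can find in expected time $n^{O(1+\log_\beta D)}$ a set $S'\supseteq S$ and a drain vector $m$ such that*
$$w(S'\setminus S)=\tilde O\big(\beta^2\sqrt{|T|D}/\delta\big)W,\qquad m(S')\le\delta|T|D,$$
*and $d_{S'}(X)+m(X)\ge r(X)$ for every $X\subseteq S'$ with $|X\cap T|\le1$.*

*Proof.* Start with $m=0$. By (7), Assumption 1 stays true as $S$ grows, and it takes care of the sets that avoid $T$. We repeat the following step while $\theta>0$.

Consider a node $u\in T$ that has a critical set. If a node $a$ lies in some critical $u$-set, let $M_a$ be the intersection of all critical $u$-sets containing $a$. A set $X\subseteq S$ with $u\in X$ belongs to $\mathcal R_u$ exactly when, for every $a\in X$, the set $M_a$ is defined and is contained in $X$.

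The number $\theta$ and the sets $M_a$ can be computed in polynomial time. Each query asks for the largest positive value of $p$ when some nodes are forced into $X$ and others out of it. One minimum cut computation per ordered terminal pair answers such a query.

By Lemma 4.3, there are integers $r_0$ and $b(v)$, with $b(u)=0$, such that $r(X)=r_0+b(X)$ on $\mathcal R_u$. They can be read off a maximal nested sequence in $\mathcal R_u$. Take $r_0=r(M_u)$, and assign each increment of $r$ to one of the nodes added at that step. In particular, $|b(v)|\le r_{\max}$.

Define a network $N_u$ on $V+z$, with source $u$ and target $\ell_u=r_0+\sum_v\max\{b(v),0\}$. Its arcs are:

- two opposite arcs for each edge of $G$;
- $m(v)$ arcs $vz$ for each $v\in S$;
- $b(v)$ arcs $uv$ if $b(v)>0$, and $-b(v)$ arcs $vz$ if $b(v)<0$;
- for each $a\in S$, $\ell_u$ arcs from $a$ to every other node of $M_a$, or $\ell_u$ arcs $az$ if $M_a$ is undefined.

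Let $S'\supseteq S$ and $u\in X\subseteq S'$. If $X\cap S\notin\mathcal R_u$, then at least $\ell_u$ arcs of the last kind leave $X$. If $X\cap S\in\mathcal R_u$, the number of arcs of $N_u[S'+z]$ that leave $X$ is exactly
$$\ell_u+d_{S'}(X)+m(X\cap S)-r(X).\tag{10}$$
All members of $\mathcal R_u$ are $u$-sets, so $S$ falls short of the target by at most $\theta$. By (10), the union of $S$ and an optimal NWSN solution meets the target.

Apply Theorem 1.3 to these at most $|T|$ networks, with $\theta$ in place of $D$ and $\delta/2000$ in place of $\delta$. Buy the returned nodes and add the returned drains to $m$. Let $X$ be a $u$-set of the enlarged solution, for any $u\in T$. If its intersection with the old $S$ was critical, then (10) shows that now $p(X)\le0$. Otherwise (7) gives $p(X)\le(1-1/2000)\theta$.

Thus $\theta$ decreases geometrically. Over all steps, $\sum\theta\le2000D$ and $\sum\sqrt\theta=O(\sqrt D)$. The stated bounds follow. ∎

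### 4.3. The algorithm.

A *transversal* is a set of nodes that meets every deficient set. We need the following special case of the results of Sakashita, Makino, Nagamochi, and Fujishige.

**THEOREM 4.5 (see [17]).** *For an undirected graph with pairwise edge-connectivity requirements, there is a tree on its node set in which every inclusion-minimal deficient set induces a subtree. A smallest transversal can be computed in polynomial time.*

It follows that the size of a smallest transversal equals the largest number of pairwise disjoint deficient sets. Indeed, root the tree and take, among these subtrees, one whose top node is deepest. That node lies in every subtree of the family that meets the chosen one. Select the node, delete the subtrees containing it, and repeat.

Suppose for now that a number $W$ with $\mathsf{opt}\le W\le2\,\mathsf{opt}$ is known. From here on, $r$ again denotes the input requirements. The algorithm starts with $S=S_0$ and works in phases. A phase that starts with largest deficiency $D\ge1$ will end with largest deficiency at most $3D/4$.

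At the start of a phase, put
$$\Delta=\lfloor D/8\rfloor+1,\qquad L=\lfloor\log_{4/3}n\rfloor+1,\qquad\kappa=\lfloor D/(8L)\rfloor,$$
and define the lowered requirements
$$r'(u,v)=\max\big\{0,\ \Delta\lfloor r(u,v)/\Delta\rfloor-\lfloor D/2\rfloor\big\}.$$
Then perform the following round $L$ times, stopping early if no set is $r'$-deficient.

1. Compute a smallest transversal $T$ for $G[S]$ and $r'$.
2. Apply Lemma 4.4 to $r'$ with $\delta=1/(32L)$, and replace $S$ by $S'$.
3. Replace $r'$ by $\max\{0,r'-\kappa\}$, and discard the drain vector.

The positive values of $r'$ always differ by multiples of $\Delta>D/8$, so Assumption 1 holds in step 2.

Consider a set $X$ that is $r'$-deficient after step 3. Just before that step, its $r'$-deficiency was at least $\kappa+1>D/(8L)$. By Lemma 4.4, either $|X\cap T|\ge2$ or $m(X)>D/(8L)$. The number of pairwise disjoint such sets is at most
$$\frac{|T|}2+\frac{8L}D\cdot\frac{|T|D}{32L}=\frac34|T|.$$
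By Theorem 4.5, the next transversal has size at most $3|T|/4$. After $L$ rounds, no set is $r'$-deficient. Each requirement has been lowered by at most $D/8+D/2+L\kappa\le3D/4$, so the phase reaches its goal.

In the first round, every $r'$-deficient set has $r$-deficiency greater than $D/2$. Theorem 4.5 and (7) therefore give $|T|\le2\Phi/D$ in that round, and hence in all rounds. So each round buys weight $\tilde O(\beta^2\sqrt\Phi)W$. There are $O(\log n)$ phases of $O(\log n)$ rounds each, and $w(S_0)\le\mathsf{opt}$. The final set is feasible and has weight $\tilde O(\beta^2\sqrt\Phi)\cdot\mathsf{opt}$.

To remove the assumption on $W$, try all positive numbers $2^jw(v)$ with $v\in V$ and $0\le j\le\lceil\log_2n\rceil$. One of them lies between $\mathsf{opt}$ and $2\,\mathsf{opt}$, as is seen by taking for $v$ the heaviest node of an optimal solution. By the remark in section 3, every phase terminates within the time bound for every guess. Abandon a guess if some phase misses its goal, and output the lightest feasible set found.

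Choosing $\beta=\max\{2,\lceil D_0^{\varepsilon/2}\rceil\}$ gives ratio $\tilde O(D_0^\varepsilon\sqrt\Phi)$ in expected time $n^{O(1+1/\varepsilon)}$. Choosing $\beta=2$ gives the second statement. This proves Theorem 1.1.

## 5. Hardness of NWSN (proof of Theorem 1.2).

We extend the two-terminal reduction of [15, section 6] by distributing one side of the bipartite graph among many terminals.

Consider an instance of Smallest $\ell$-Edge Subgraph with optimum $s$. It suffices to find $\tilde O(\ell^{1/2-\varepsilon'})\cdot s$ nodes that span at least $\ell/4$ edges. We can then delete the spanned edges, decrease $\ell$ by their number, and repeat. The optimum does not increase, and $O(\log\ell)$ repetitions suffice.

We produce two candidates and take the smaller one. The first consists of the ends of any $\ell$ edges. It is good enough if $\ell$ is bounded by a constant or if $s\ge\ell^{1/2+\varepsilon'}$. In analyzing the second candidate, we may thus assume that $\ell$ is large and $s<\ell^{1/2+\varepsilon'}$.

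Put $k=\lceil\ell^{1/(1+\alpha)}\rceil$ and $q=\lfloor\ell/k\rfloor$. Then $1\le q\le k^\alpha$ and $\ell/2\le kq\le\ell$. Build an NWSN instance as follows.

- Take two copies $A$ and $B$ of the node set, with unit weights. Join $a\in A$ to $b\in B$ if the corresponding nodes are adjacent.
- Assign each node of $A$ independently and uniformly to one of the classes $A_1,\dots,A_q$.
- Add terminals $u_0,\dots,u_q$ of weight zero. Join $u_0$ to each node of $B$, and $u_i$ to each node of $A_i$, by $k$ parallel edges.
- Require connectivity $k$ between $u_0$ and each other terminal.

The two copies of an optimal set have $2s$ nodes and span at least $2\ell$ edges, with all degrees at most $s$. The number of these edges that meet $A_i$ is a sum of independent terms in $[0,s]$, and its mean is at least $2\ell/q\ge2k$. By the Chernoff bound, it is less than $k$ with probability at most $\exp(-k/(4s))$. Since
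$$\frac1{1+\alpha}-\frac12\ge\frac{1-\alpha}4\ge2\varepsilon',$$
we have $k/s\ge\ell^{\varepsilon'}$. So with probability at least $1/2$, every class meets at least $k$ of these edges. In that case the NWSN instance has a solution of weight at most $2s$. Independent trials amplify this probability.

The instance has $r_{\max}=k$ and $|U|\le k^\alpha+1$. The assumed algorithm therefore returns a solution of weight
$$\tilde O\big(k^{(1+\alpha)/2-\varepsilon}\big)\cdot s=\tilde O\big(\ell^{1/2-\varepsilon/2}\big)\cdot s.$$
For each $i\ge1$, the cut $A_i+u_i$ shows that this solution contains at least $k$ edges between $A_i$ and $B$. Altogether it contains at least $kq\ge\ell/2$ edges between $A$ and $B$. They correspond to at least $\ell/4$ distinct edges of the input graph, whose ends form the second candidate. This proves Theorem 1.2.

## 6. Open problems.

- Can the factor $D_0^\varepsilon$ in Theorem 1.1 be removed while keeping the running time polynomial?
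- Can the dependence on $\log n$ be removed from Theorem 1.1 for an arbitrary number of terminals?
- Does a bound in terms of $\sqrt\Phi$ hold for node-weighted covers of arbitrary weakly supermodular functions? Section 4 uses the fact that the function comes from pairwise requirements and the cuts of a graph.
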